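# Variational Upper Bounds for Feature Selection in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic feature selection looks for a few features that retain what the data say about a label. Variational lower bounds make the objective tractable, but they cannot show that a discarded feature was unnecessary. We derive a variational *upper* bound that can, valid for every attractive (MTP₂) distribution. The graph, hidden variables, external fields and interaction strengths are arbitrary and unknown.

From $\mathrm{poly}(T/\varepsilon)\log D$ samples of $D$ features, the resulting algorithm selects $O_{T,\varepsilon}(\log D)$ features to which no $T$ others add more than $\varepsilon$ nats. If the features are weakly dependent given a latent variable carrying $h$ nats, the sample size, output size and running time are all polynomial in $h$, $T$ and $1/\varepsilon$. This holds although estimating conditional mutual information in these models needs exponentially many samples. We also show that a polynomial excess over $T$ features is unavoidable.

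## 1 Introduction

A filter method ideally returns the $T$ features having the largest mutual information with the label. That quantity is hard to estimate, so the standard filters replace it by low-order formulas whose assumptions are rarely met [2].

Gao, Ver Steeg and Galstyan [1] proposed maximizing a variational lower bound instead. They proved that forward selection then recovers all the information when the data follow a tree rooted at the label. This leaves the question that motivates their approach: *beyond trees, can features be selected with a guarantee, without paying the exponential cost of estimating mutual information?*

A lower bound shows that the selected features are informative. A guarantee also needs evidence that the rejected features are dispensable. We supply that evidence for attractive models. These include all ferromagnetic Markov random fields with hidden variables and, after complementing some features, all binary tree models.

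We make three contributions.

1. We give a variational upper bound on the value of an unselected feature (Theorem 3.1). It compares two independent samples through a freely chosen kernel, and it is exact for the best kernel.
2. We prove that in an attractive model, a latent variable carrying $h$ nats moves the feature means in essentially only $\mathrm{poly}(h)$ directions (Theorem 3.2). In general distributions the number can be exponential. This makes good kernels learnable by linear regression.
3. We obtain a selection algorithm with polynomial sample complexity on the whole class (Theorem 3.3, the main result).

The algorithm is correct on every attractive model. Our polynomial bounds on its output size and running time need the latent-variable condition. Without that condition we prove only bounds exponential in a power of $T/\varepsilon$. The exponents are large, and we make no empirical claims.

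Sec. 2 describes the setting and the obstacle. Sec. 3 presents the method and Sec. 4 gives examples. The longer proofs are in the supplementary material.

## 2 Background on Feature Selection in Attractive Models

### 2.1 Mutual Information-Based Selection

Let $x\in\{0,1\}^D$ be the features and $y\in\{0,1\}$ the label. Logarithms are natural. The benchmark is
$$\mathrm{OPT}_T=\max_{|S|\le T}I(x_S:y).$$
Call a feature set $F$ **$(T,\varepsilon)$-sufficient** if
$$I(x_S:y\mid x_F)\le\varepsilon\qquad\text{for every }|S|\le T.$$
By the chain rule, such a set satisfies $I(x_F:y)\ge\mathrm{OPT}_T-\varepsilon$.

**Attractive models.** The law $p$ of $z=(x,y)$ is *attractive*, or MTP₂, if
$$p(z\wedge z')\,p(z\vee z')\ge p(z)\,p(z')\quad\text{for all }z,z'. \tag{1}$$
We use the following standard facts [3, 4, 5].

- Marginals and conditionals of an attractive law are attractive.
- Increasing functions have nonnegative covariance (the FKG inequality).
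- For increasing $f$, the function $\mathbb E[f\mid x_A]$ is increasing on the support of $x_A$.
- A strictly positive $p$ is attractive if all mixed second differences of $\log p$ are nonnegative.

Define the *residual covariance* of feature $v$ given a set $A$ by
$$C_A(v)=\mathbb E\,\mathrm{Cov}(y,x_v\mid x_A).$$
The next lemma uses a covariance comparison familiar from Newman [6].

**Lemma 2.1.** *If $p$ is attractive, then $0\le C_{A'}(v)\le C_A(v)$ for $A\subseteq A'$, and*
$$I(x_S:y\mid x_A)\le2\Big(\sum_{v\in S}C_A(v)\Big)^{1/2}. \tag{2}$$

*Proof.* Nonnegativity is FKG. The difference $C_A(v)-C_{A'}(v)$ is the expected covariance, given $x_A$, of the increasing functions $\mathbb E[y\mid x_{A'}]$ and $\mathbb E[x_v\mid x_{A'}]$. It is therefore nonnegative.

Put $m=\mathbb E[y\mid x_A]$, $m^+=\mathbb E[y\mid x_{A\cup S}]$ and $g=\mathbf 1\{m^+>m\}$. For fixed $x_A$, the function $\sum_{v\in S}x_v-g$ is increasing. FKG gives
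$$\tfrac12\,\mathbb E|m^+-m|=\mathbb E\,\mathrm{Cov}(y,g\mid x_A)\le\sum_{v\in S}C_A(v).$$
The binary entropy satisfies $|H_2(a)-H_2(b)|\le H_2(|a-b|)\le\sqrt{2|a-b|}$. Apply this to $I(x_S:y\mid x_A)=\mathbb E[H_2(m)-H_2(m^+)]$ and use Jensen's inequality. ∎

**Forward selection.** Pinsker's inequality gives $I(x_v:y\mid x_A)\ge8C_A(v)^2$. Hence $k$ steps of forward selection with *exact* mutual information leave $\max_vC_A(v)\le(\log2/8k)^{1/2}$. This is the potential argument of [7, 9]. By (2), sufficient sets of polynomial size always exist. The difficulty is to find one from data.

### 2.2 Limitations of Methods That Estimate Information

Plug-in forward selection needs a sample size exponential in the number of selected features. Attractiveness does not make the underlying estimation problem easy.

**Theorem 2.2 (Lower Bound).** *Let $T\ge2$, $M\ge1$ and $\varepsilon=c/(T^4M^2)$, for a small absolute constant $c$. There is a family of attractive distributions on $T-1+M$ features with the following properties.*

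1. *Some $T$ features carry all the information about $y$.*
2. *The features are independent given the first $T-1$ of them.*
3. *Suppose an algorithm outputs at most $M/4$ features and, on each member of the family, achieves $I(x_F:y)\ge\mathrm{OPT}_T-\varepsilon$ with probability $2/3$. Then it needs $\frac12e^{(T-1)/12}$ samples.*

In this family (Sec. E), one of $M$ candidates has a direct link to the label, hidden by a high-order cancellation. Polynomially many samples cannot distinguish it from the useless candidates.

So an efficient method cannot decide the usefulness of every feature, and it must be allowed a polynomially larger output. We seek a one-sided test that never discards a needed feature but discards most members of any large group.

## 3 Method

### 3.1 A Variational Upper Bound

Let $(x',y')$ be an independent copy of $(x,y)$. A **kernel** on $A$ is any nonnegative function $K$ of the coordinatewise sum $s=x_A+x'_A$. Put $\bar K(x_A)=\mathbb E[K\mid x_A]$ and
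$$U_v(K)=\tfrac12\,\mathbb E\big[K\,(y-y')(x_v-x_v')\big]+\tfrac14\,\mathbb E\,(1-\bar K)_+ . \tag{3}$$
The first term is a covariance over matched pairs. The second charges for samples that the kernel fails to match.

**Theorem 3.1 (Variational Upper Bound).** *If $p$ is attractive, then*
$$C_A(v)=\min_KU_v(K).$$

*Proof.* Write $m$, $f$ and $c$ for the conditional mean of $y$, the conditional mean of $x_v$, and their conditional covariance, all given $x_A$. Then
$$\mathbb E[(y-y')(x_v-x'_v)\mid x_A,x'_A]=c(x_A)+c(x'_A)+\big(m(x_A)-m(x'_A)\big)\big(f(x_A)-f(x'_A)\big).$$

Fix $s$. The conditional law of $x_A$ is proportional to $p(x_A)\,p(s-x_A)$. It is attractive, because $x_A\mapsto s-x_A$ exchanges meets and joins. The functions $m(x_A)-m(s-x_A)$ and $f(x_A)-f(s-x_A)$ are increasing, and they have mean zero by symmetry. By FKG, their product has nonnegative mean given $s$.

Multiplying by $K(s)$ and averaging shows that the first term of (3) is at least $\mathbb E[\bar Kc]$. Since $0\le c\le\frac14$, we have $c\le\bar Kc+\frac14(1-\bar K)_+$. Thus $C_A(v)\le U_v(K)$.

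Equality holds for $K=\mathbf 1\{x_A=x'_A\}/p(x_A)$, which is a function of $s$. ∎

### 3.2 Variational Elimination for Feature Selection

#### 3.2.1 Choice of Kernel

The optimal kernel matches samples on all of $x_A$, which almost never happens. We instead match on one number, in the spirit of propensity scores [11].

Suppose a latent variable $\Theta$ explains most of the dependence among the features, and let $\mu=\mathbb E[x\mid\Theta]$. Matching pairs with $\mu_v\approx\mu'_v$ makes (3) small for most $v$. However, the kernel must be a function of $s$. For this we use the following structure theorem.

For a probability distribution $\pi$ on the features, write $\langle a,b\rangle=\sum_u\pi_ua_ub_u$, with norm $\|\cdot\|$. Latent variables take finitely many values throughout.

**Theorem 3.2 (Latent Variables Act in Few Directions).** *Let $x$ be attractive, and let $\Theta$ be any random variable with $I(\Theta:x)\le h$, where $h\ge1$. For every $\pi$ and $0<\eta<1$, there is a linear subspace $V$ of dimension at most $r(h,\eta)=O(h^{12}\eta^{-20})$ such that*
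$$\mathbb E\,\mathrm{dist}\big(\mathbb E[x\mid\Theta],V\big)^2\le\eta .$$

Attractiveness is essential. If the features are all the parities of $h$ fair bits, the dimension needed is of order $2^h$.

**Matching through sums and products.** By Theorem 3.2, the vector $(\mu_u)_u$ is nearly low-dimensional, and hence so is $(\mu_u\mu'_u)_u$. For a random list $A=(u_1,\dots,u_k)$ and a typical $v$, this lets us predict $\mu_v+\mu_v'$ and $\mu_v\mu'_v$ linearly from the sums $x_u+x'_u$ and the products $x_ux_u'$ on $A$. Both are functions of $s$. Together the two predictions determine the unordered pair $\{\mu_v,\mu'_v\}$.

We therefore fit two least-squares regressions with coefficients in the $\ell_1$ ball of radius $B$:

- regress $x_v$ on $(x_{u_l})_l$, obtaining $\hat w$;
- regress $x_vx'_v$ on $(x_{u_l}x'_{u_l})_l$, obtaining $\hat w'$.

With $[\cdot]_a^b$ denoting clipping to $[a,b]$, set
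$$P_1(s)=\Big[\sum_l\hat w_l\,s_{u_l}\Big]_0^2,\qquad P_2(s)=\Big[\sum_l\hat w'_l\,\mathbf 1\{s_{u_l}=2\}\Big]_0^1 .$$
Let $\delta=1/\lceil28T/\varepsilon^2\rceil$, $a=\delta^2$, and $t_j=ja$ for $0\le j\le1/a$. Define
$$\kappa_j(P_1,P_2)=\Big[2-\frac{2}{a^2}\big(P_1^2-2P_2-2t_jP_1+2t_j^2\big)\Big]_0^1 . \tag{4}$$
For exact predictions, the expression in parentheses equals $(\mu_v-t_j)^2+(\mu'_v-t_j)^2$. Our variational family is
$$K_\theta=\sum_j\theta_j\,\kappa_j(P_1,P_2),\qquad0\le\theta_j\le\delta^{-3}.$$

#### 3.2.2 Estimating the Bound From Data

The regressions use one batch of $N$ independent pairs of samples. From a second batch $(x^i,y^i)$, $(x'^{\,l},y'^{\,l})$, with $1\le i,l\le N$, compute $K^{il}=K_\theta(x^i_A+x'^{\,l}_A)$ and
$$\hat U_{A,v}(\theta)=\frac1{2N^2}\sum_{i,l}K^{il}(y^i-y'^{\,l})(x_v^i-x_v'^{\,l})+\frac1{4N}\sum_i\Big(1-\frac1N\sum_lK^{il}\Big)_+ .$$
Minimizing this over $\theta$ is a linear program.

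#### 3.2.3 The Selection Algorithm

**Algorithm 1 (Variational Elimination).** The inputs are $T$, $\varepsilon$, a tuning parameter $h\ge1$, a failure probability $\gamma$, and a number of rounds $t$. Sec. A fixes $k$, $B$ and $N$.

1. Let $W$ consist of the features whose empirical covariance with $y$ exceeds $2\delta$.
2. Repeat $t$ times, stopping if $W$ is empty:
   - Draw $A=(u_1,\dots,u_k)$ independently and uniformly from $W$.
   - Delete from $W$ every $v$ with $\min_\theta\hat U_{A,v}(\theta)\le6\delta$.
3. Return the union $F$ of $W$ and all the lists $A$.

The same two batches serve in every round. Call $R=\{v:\mathrm{Cov}(y,x_v)\ge\delta\}$ the set of relevant features.

**Theorem 3.3 (Selection From Polynomially Many Samples).** *Let $p$ be any attractive distribution, let $0<\varepsilon,\gamma<1$, and put $\ell=\lceil\log_2(2D/\gamma)\rceil$. Algorithm 1 uses $\mathrm{poly}(hT/\varepsilon)\,\ell$ samples. Each of the following holds with probability at least $1-\gamma$.*

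**(a)** *For any $h$ and $t$, the output is $(T,\varepsilon)$-sufficient. In particular, $I(x_F:y)\ge\mathrm{OPT}_T-\varepsilon$.*

**(b)** *Suppose some latent variable $\Theta$ satisfies*
$$I(\Theta:x_R)\le h,\qquad\mathbb E\,\big\|\mathrm{Cov}(x_R\mid\Theta)\big\|_{\rm op}\le\chi . \tag{5}$$
*Then for $t=\ell$, conclusion (a) holds and*
$$|F|\le\mathrm{poly}(hT/\varepsilon)\,(\chi+\ell).$$

**(c)** *Without assumption (5), there are choices $h=O(\log(2T/\varepsilon))$ and $t=e^{\mathrm{poly}(T/\varepsilon)}\ell$, independent of $p$, for which (a) holds and $|F|\le e^{\mathrm{poly}(T/\varepsilon)}\ell$.*

The algorithm is given neither $\Theta$ nor $\chi$, and $\Theta$ need not be part of the attractive model. Choosing $h$ too small may enlarge the output, but conclusion (a) still holds.

**Time complexity.** Each round solves two convex regressions and one linear program per remaining feature. The total time is $Dt\cdot\mathrm{poly}(hT\ell/\varepsilon)$, which is nearly linear in $D$.

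## 4 Examples

**Models with hidden units.** Suppose the features of an attractive model are independent given the label and $n$ binary hidden units. Taking $\Theta$ to be these variables gives (5) with $h=n+1$ and $\chi=\frac14$. This covers ferromagnetic restricted and deep Boltzmann machines with arbitrary weights, degrees and fields. The cost is polynomial in $n$, although there are $2^n$ hidden states.

**Ising models with hubs.** Consider a ferromagnetic Ising model in which some spins may be hidden. Suppose that deleting $n$ vertices leaves a graph whose zero-field susceptibility $\max_u\sum_v\langle\sigma_u\sigma_v\rangle_0$ is at most $4\chi$. Let $\Theta$ be the deleted spins.

Conditioning on $\Theta$ only changes the external fields. Ding, Song and Sun [12, Cor. 1.3] proved that $\mathrm{Cov}(\sigma_u,\sigma_v)\le\langle\sigma_u\sigma_v\rangle_0$ under any fields. These covariances are nonnegative, so bounding row sums gives (5) with $h=\max(n,1)$.

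**Unknown signs.** Suppose $p$ becomes attractive after complementing an unknown set of features. In step 1, keep the features whose empirical covariance exceeds $2\delta$ in absolute value, and complement those for which it is negative. The signs of the kept features are then correct, so the theorem applies unchanged.

**The hard family.** The distributions of Theorem 2.2 satisfy (5) with $h=T$ and $\chi=\frac14$. A polynomial excess of features is therefore necessary even in case (b).

## 5 Related Work

Greedy selection has constant-factor guarantees when the features are conditionally independent given the target [13], and under spectral conditions in linear regression [14]. Sure screening [15] discards features by marginal correlation, as step 1 does. It cannot remove features that are relevant but redundant, and all $D$ features may be of that kind.

The closest results concern neighborhood recovery in ferromagnets with hidden variables. Bresler, Koehler and Moitra [8] treat consistent external fields. Goel [9] allows arbitrary fields and uses the same residual covariance as we do. These works recover exact neighborhoods. They assume upper and lower bounds on the interactions, and their sample sizes are exponential or doubly exponential in the total interaction at a vertex. Our goal is approximate sufficiency, and we need no such bounds. Attractive Gaussian models are treated in [16], where conditional expectations are linear and the obstacle of Sec. 2.2 is absent. For general discrete distributions, conditional independence testing is known to have exponential cost [17].

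The proof of Theorem 3.1 uses the duplicate variables of Lebowitz and Percus [10]. The sorting inequality in the proof of Theorem 3.2 is an entropy form of the many-function inequality of Rinott–Saks and Aharoni–Keich [18]. We prove it by a coupling in the manner of [19]. Decompositions into weakly dependent components of small information cost are studied in [20]. To our knowledge, the variational formula, the polynomial dimension bound and the selection theorem are new.

## 6 Conclusion

In attractive models, features can be discarded safely without estimating their conditional information. A one-sided comparison of two samples suffices, and under condition (5) it yields a polynomial-time selection algorithm. The main open question is whether the polynomial output size in Theorem 3.3(b) can be achieved for every attractive distribution.

# Supplementary Material

## A Parameters and Sampling Error

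Set
$$\zeta=\frac{\delta^{10}}{40},\quad\eta=\frac{\zeta^2}{66},\quad r=r(h,\eta),\quad B=4r,\quad k=\Big\lceil\frac{r^2}{\eta}\Big\rceil,\quad\chi_0=\frac{\eta^2}{2^{10}B^2k}.$$
Then $B$, $k$ and $1/\chi_0$ are polynomial in $h/\delta$. The regressions are solved to additive accuracy $\eta/2$.

**Lemma A.1.** *For a suitable $N=\mathrm{poly}(h/\delta)\,\ell$, the following event $\mathcal E$ has probability at least $1-\gamma/2$. Simultaneously for all $A\in[D]^k$ and $v\in[D]$:*

1. *the empirical covariance of $y$ and $x_v$ is accurate to within $\delta$;*
2. *each regression has population squared loss within $\eta$ of the minimum over the $\ell_1$ ball;*
3. *$|\hat U_{A,v}(\theta)-U_v(K_\theta)|\le\delta$ for every admissible $\theta$.*

*Proof.* Hoeffding's inequality gives item 1. It also makes all empirical second moments of the vectors $x$ and $(x_ux'_u)_u$ accurate to within $\eta/(4(1+B)^2)$. Every empirical squared loss on the ball is then accurate to within $\eta/4$, which gives item 2.

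For item 3, condition on the first batch. Every $K_\theta$ is bounded by $K_{\max}=2\delta^{-5}$. For fixed $(A,v,\theta)$, the bias of $\hat U$ is at most $K_{\max}/\sqrt N$. Changing one sample changes $\hat U$ by at most $2K_{\max}/N$, so McDiarmid's inequality applies.

Both $\hat U$ and $U$ are 1-Lipschitz in $\theta$ for the $\ell_1$ norm. The admissible $\theta$ have a $\delta/4$-net of size $\exp(O(\delta^{-2}\log\delta^{-1}))$. A union bound over this net and the $D^{k+1}$ pairs $(A,v)$ finishes the proof. ∎

## B Proof of Theorem 3.2

We draw many copies of $(\Theta,x)$ and sort the feature vectors coordinatewise. Attractiveness limits how much the sorted vectors reveal about the latent variables. If the conditional means spanned too many directions, they would reveal more than this.

**Setup.** Put
$$g=\frac{\eta}{5h},\qquad n=\Big\lceil\frac{25}{g^4\eta^2}\Big\rceil,\qquad\beta=\frac{\eta}{5n},\qquad\lambda=\frac{\beta^2}{2n}.$$
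The covariance operator of $\mu=\mathbb E[x\mid\Theta]$ on $L^2(\pi)$ has trace at most 1. Let $V$ be spanned by $\mathbb E\mu$ and the eigenvectors with eigenvalue greater than $\lambda$. Then
$$\dim V\le1+1/\lambda=O(h^{12}\eta^{-20}).$$
Let $\psi=\psi(\Theta)$ be the projection of $\mu-\mathbb E\mu$ onto the remaining eigenvectors, and put $\tau=\mathbb E\|\psi\|^2$. It suffices to show that $\tau\le\eta$. We have
$$\mathbb E\psi=0,\quad\|\psi\|\le1,\quad\mathbb E\langle x,\psi\rangle=\tau,\quad\mathbb E\langle z,\psi\rangle^2\le\lambda\ \text{ for each fixed binary }z. \tag{6}$$

**Step 1: Coupling and sorting.** Take independent copies $\Theta_1,\dots,\Theta_n$, written jointly as $\vec\Theta$. Independently take one uniform variable $\omega_u\in[0,1]$ for each coordinate. Define recursively
$$p^i_u=\Pr(x_u=1\mid x_{<u}=x^i_{<u},\ \Theta=\Theta_i),\qquad x^i_u=\mathbf 1\{\omega_u\le p^i_u\}.$$
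Given $\vec\Theta$, the vector $x^i$ has law $p(\cdot\mid\Theta_i)$. It is a function of $\Theta_i$ and $\omega$ alone.

Let $z^1\ge\dots\ge z^n$ be obtained by sorting $x^1,\dots,x^n$ in each coordinate. We claim that
$$\sum_{i,j}I(\Theta_i:z^j)\le nh. \tag{7}$$

Condition on $\vec\Theta$. The sorting can be done by repeatedly replacing two vectors by their join and meet. Hence (1) gives
$$\prod_jp(z^j)\ge\prod_ip(x^i).$$

Next, $z^j_u=\mathbf 1\{\omega_u\le p_u^{(j)}\}$, where $p_u^{(j)}$ is the $j$th largest of $p^1_u,\dots,p^n_u$. These thresholds and $z^j_{<u}$ are functions of $\omega_{<u}$. Since conditioning reduces entropy,
$$\sum_jH(z^j)\ge\sum_{j,u}\mathbb EH_2(p_u^{(j)})=\sum_{i,u}\mathbb EH_2(p^i_u)=\sum_iH(x^i).$$

The last two displays give
$$\sum_j\mathrm{KL}\big(\mathrm{law}(z^j\mid\vec\Theta)\,\|\,p\big)\le\sum_i\mathrm{KL}\big(p(\cdot\mid\Theta_i)\,\|\,p\big).$$
Now average over $\vec\Theta$. The right side becomes at most $nh$. The $j$th term on the left becomes at least $I(\vec\Theta:z^j)$, which is at least $\sum_iI(\Theta_i:z^j)$ by independence. This proves (7).

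**Step 2: Few inner products are noticeable.** Write $\psi_i=\psi(\Theta_i)$ and $G_{ij}=\langle z^j,\psi_i\rangle$. Sorting preserves the sum of the vectors, and $x^i$ is independent of $\psi_{i'}$ for $i'\ne i$. Therefore
$$\mathbb E\sum_{i,j}G_{ij}=n\tau. \tag{8}$$

For laws $P,Q$ and an event $E$, the Donsker–Varadhan inequality applied to $\mathbf 1_E$ gives $P(E)\le\mathrm{KL}(P\|Q)+2Q(E)$. Take $P$ to be the law of $(\Theta_i,z^j)$ and $Q$ the product of its marginals. By (6), $Q(G_{ij}>\beta)\le\lambda/\beta^2=1/(2n)$. With (7), this yields
$$\sum_{i,j}\Pr(G_{ij}>\beta)\le nh+n\le2nh. \tag{9}$$

**Step 3: Outside a few ranks, all inner products are small.** Set $z^{n+1}=0$ and $g_j=\|z^j-z^{j+1}\|$. The vectors are nested and binary, so $\sum_jg_j^2\le1$. At most $g^{-2}$ ranks $j$ have $g_j>g$. For each of these,
$$\sum_iG_{ij}\le\Big\|\sum_i\psi_i\Big\|,$$
and the right side has expectation at most $\sqrt n$.

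For the other ranks, let $z^{j,-i}$ be the $j$th sorted vector after $x^i$ is removed, with $z^{n,-i}=0$. It is independent of $\Theta_i$. So $e_{ij}=\langle z^{j,-i},\psi_i\rangle$ satisfies $\mathbb E|e_{ij}|\le\sqrt\lambda\le\beta$.

Also $z^{j+1}\le z^{j,-i}\le z^j$, so $G_{ij}\le g_j+|e_{ij}|$. Whenever $g_j\le g$, it follows that
$$G_{ij}\le\beta+g\,\mathbf 1\{G_{ij}>\beta\}+|e_{ij}|.$$

Sum these bounds, take expectations, and use (8) and (9):
$$\tau\le\frac1{g^2\sqrt n}+2n\beta+2gh\le\frac\eta5+\frac{2\eta}5+\frac{2\eta}5=\eta.\qquad∎$$

## C Analysis of One Round

Vectors in this section are restricted to the support of $\pi$. For a covariance matrix $\Sigma$, write
$$\|\Sigma\|_\pi=\max_{\|\varphi\|\le1}\sum_{u,v}\pi_u\pi_v\varphi_u\varphi_v\Sigma_{uv}.$$
If $\pi$ is uniform on $W$, this equals $\|\Sigma_{WW}\|_{\rm op}/|W|$.

**Lemma C.1 (Regression Recovers Latent Means).** *Let $\xi$ be a random vector with entries in $[0,1]$. Let $\nu$ be its conditional mean given some variable, and put $\rho=\xi-\nu$. Assume that*

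- *$\mathbb E\,\mathrm{dist}(\nu,V)^2\le2\eta$ for a subspace $V$ of dimension at most $r^2$;*
- *$\mathbb E\langle\varphi,\rho\rangle^2\le4\chi_0\|\varphi\|^2$ for every $\varphi$.*

*Draw $u_1,\dots,u_k,v$ independently from $\pi$, and write $\xi_A=(\xi_{u_l})_l$. With probability at least $13/16$, every $\hat w$ that minimizes $\mathbb E(w\cdot\xi_A-\xi_v)^2$ over $\|w\|_1\le B$ to within $\eta$ satisfies*
$$\mathbb E(\hat w\cdot\xi_A-\nu_v)^2\le\zeta^2 .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. Its kernel is $\Pi(v,u)=\sum_i\varphi_i(v)\varphi_i(u)$ for an orthonormal basis $(\varphi_i)$, so $\mathbb E_{u,v}\Pi(v,u)^2\le r^2$.

Put $w_l=\Pi(v,u_l)/k$. By Jensen's inequality, $\mathbb E_{A,v}\|w\|_1^2\le r^2$.

Given $\xi$ and $v$, the number $w\cdot\xi_A$ is an average of $k$ independent terms with mean $(\Pi\xi)_v$. Hence
$$\mathbb E_{A,v}\mathbb E(w\cdot\xi_A-\nu_v)^2\le\frac{r^2}k+\mathbb E\|\Pi\rho\|^2+\mathbb E\,\mathrm{dist}(\nu,V)^2\le\eta+4r^2\chi_0+2\eta\le4\eta .$$

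Let $b=\max_l|\mathbb E\rho_{u_l}\rho_v|$. The covariance operator of $\rho$ has norm at most $4\chi_0$ and trace at most 1. Its squared Hilbert–Schmidt norm is thus at most $4\chi_0$, and $\mathbb E_{A,v}b^2\le4k\chi_0$.

Three applications of Markov's inequality show that, with probability at least $13/16$,
$$\|w\|_1\le B,\qquad\mathbb E(w\cdot\xi_A-\nu_v)^2\le64\eta,\qquad b\le8\sqrt{k\chi_0}=\frac{\eta}{4B}.$$

For any coefficient vector $\tilde w$,
$$\mathbb E(\tilde w\cdot\xi_A-\xi_v)^2=\mathbb E(\tilde w\cdot\xi_A-\nu_v)^2-2\sum_l\tilde w_l\,\mathbb E\rho_{u_l}\rho_v+\mathbb E\rho_v^2 .$$
Comparing $\hat w$ with $w$ gives $\mathbb E(\hat w\cdot\xi_A-\nu_v)^2\le64\eta+4Bb+\eta\le66\eta=\zeta^2$. ∎

**Proposition C.2.** *Assume $\mathcal E$. Suppose $\pi$ and $\Theta$ satisfy*
$$I(\Theta:x_{\mathrm{supp}\,\pi})\le h,\qquad\mathbb E\|\mathrm{Cov}(x\mid\Theta)\|_\pi\le\chi_0 .$$
*For $(A,v)$ drawn from $\pi^{k+1}$, we have $\min_\theta\hat U_{A,v}(\theta)\le6\delta$ with probability at least $1/2$.*

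*Proof.* Extend the second copy to $(\Theta',x',y')$. Write $\circ$ for the coordinatewise product.

**1) Both regressions are accurate.** Let $V$ be the span of the top $r$ eigenvectors of the second-moment operator of $\mu$. Write $\mu=\bar\mu+\psi$, where $\bar\mu$ is the projection onto $V$. This $V$ is an optimal subspace of dimension at most $r$, so Theorem 3.2 gives $\mathbb E\|\psi\|^2\le\eta$. Thus Lemma C.1 applies to $\xi=x$ and $\nu=\mu$.

It also applies to $\xi=x\circ x'$ and $\nu=\mu\circ\mu'$, as we now check. Since $V$ is a spectral subspace, $\mathbb E\bar\mu_u\psi_u=0$ for every $u$, and so $\mathbb E\bar\mu_u^2\le1$. It follows that
$$\mathbb E(\mu_u\mu_u'-\bar\mu_u\bar\mu_u')^2=\mathbb E(\psi_u\mu'_u+\bar\mu_u\psi'_u)^2\le2\,\mathbb E\psi_u^2 .$$
The vectors $\bar\mu\circ\bar\mu'$ lie in a fixed space of dimension at most $r^2$. This verifies the first hypothesis.

For the second, write
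$$\langle\varphi,\xi-\nu\rangle=\langle\varphi\circ x',x-\mu\rangle+\langle\varphi\circ\mu,x'-\mu'\rangle .$$
By independence of the two copies, each term has second moment at most $\chi_0\|\varphi\|^2$.

Clipping does not increase the errors. Outside an event of probability $6/16$, we therefore have
$$\mathbb E|P_1-\mu_v-\mu'_v|\le2\zeta,\qquad\mathbb E|P_2-\mu_v\mu'_v|\le\zeta . \tag{10}$$

**2) Little covariance remains given $\Theta$.** Put $c_u=\mathrm{Cov}(y,x_u\mid\Theta)$. By Cauchy–Schwarz,
$$\|c\|^2=\mathrm{Cov}(y,\langle c,x\rangle\mid\Theta)\le\|c\|\,\|\mathrm{Cov}(x\mid\Theta)\|_\pi^{1/2}.$$
Thus $\mathbb E\|c\|^2\le\chi_0$. Outside a further event of probability $1/16$,
$$\mathbb E|c_v|\le4\sqrt{\chi_0}\le\delta^4/2 . \tag{11}$$
Fix $(A,v)$ satisfying (10) and (11). Such pairs have probability at least $9/16$.

**3) The ideal kernel has a small bound.** Define
$$q_j=\Pr(|\mu_v-t_j|\le a/2),\qquad Q_j=\Pr(|\mu_v-t_j|<a),\qquad\theta_j=\frac1{\delta(Q_j+a)}\le\delta^{-3}.$$
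Every point is at distance less than $a$ from at most two centers, so $\sum_jQ_j\le2$. Let
$$K^*=\sum_j\theta_j\,\kappa_j(\mu_v+\mu_v',\ \mu_v\mu_v').$$
Define $U_v(K^*)$ by (3), with the bar denoting the average over the second copy.

Here $\kappa_j=1$ if $\mu_v$ and $\mu'_v$ are both within $a/2$ of $t_j$. It vanishes unless both are at distance less than $a$ from $t_j$. Consequently
$$K^*\le2\delta^{-3},\qquad\mathbb EK^*\le\sum_j\theta_jQ_j^2\le2/\delta,$$
and $|\mu_v-\mu'_v|\le2a$ wherever $K^*>0$.

Conditioning on $\Theta$ and $\Theta'$ bounds the first term of $U_v(K^*)$ by
$$\tfrac12\,\mathbb E\big[K^*\big(|c_v|+|c'_v|+|\mu_v-\mu'_v|\big)\big]\le2\delta^{-3}\,\mathbb E|c_v|+a\,\mathbb EK^*\le3\delta .$$

For the second term, let $t_j$ be a center nearest to $\mu_v$. Then $\bar K^*\ge\theta_jq_j$, which is at least 1 unless $q_j<\delta(Q_j+a)$. The exceptional centers account for probability at most $\delta\sum_j(Q_j+a)\le4\delta$. Hence $U_v(K^*)\le4\delta$.

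**4) The learned kernel is close to the ideal one.** On $[0,2]\times[0,1]$, the quadratic in (4) is 4-Lipschitz in $P_1$ and 2-Lipschitz in $P_2$. There are at most $2/a$ centers, so (10) gives
$$\mathbb E|K_\theta-K^*|\le\frac2a\cdot\delta^{-3}\cdot\frac2{a^2}\cdot10\zeta=\delta .$$
Since $|U_v(K_\theta)-U_v(K^*)|\le\mathbb E|K_\theta-K^*|$, we get $U_v(K_\theta)\le5\delta$. On $\mathcal E$, this implies $\hat U_{A,v}(\theta)\le6\delta$. ∎

## D Proof of Theorem 3.3

Fix samples satisfying $\mathcal E$. The remaining randomness is the choice of the lists $A$.

**Part (a).** A feature discarded in step 1 has $C_\varnothing(v)\le3\delta$. A feature discarded in a round has $U_v(K_\theta)\le7\delta$ for a kernel on that round's list $A\subseteq F$. By Theorem 3.1, $C_A(v)\le7\delta$.

Features in $F$ have $C_F(v)=0$. Monotonicity in Lemma 2.1 therefore gives $C_F(v)\le7\delta$ for every $v$. By (2), for $|S|\le T$,
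$$I(x_S:y\mid x_F)\le2\sqrt{7T\delta}\le\varepsilon .$$

**Part (b).** After step 1 we have $W\subseteq R$, and both conditions in (5) pass to subsets. Whenever $|W|>\chi/\chi_0$, Proposition C.2 applies with $\pi$ uniform on $W$. The round then deletes at least half of $W$ in expectation.

So the expectation of $|W|\,\mathbf 1\{|W|>\chi/\chi_0\}$ is at most $D2^{-t}$ after $t$ rounds. For $t=\ell$, we obtain $|W|\le\chi/\chi_0$ with probability at least $1-\gamma/2$. In that case
$$|F|\le k\ell+\chi/\chi_0 .$$

**Part (c).** Put $q=\lceil2/\chi_0\rceil$ and $\eta_1=1/(4q^2)$. Since $q$ is polynomial in $h/\delta$, we can choose $h=O(\log(1/\delta))$ with $\log(q+1)\le h$. We show that every nonempty $W$ supports a distribution $\pi$ of bounded density to which Proposition C.2 applies.

Start with $\pi$ uniform on $W$, and write $Z_\pi=\sum_u\pi_ux_u$. Let $\Sigma$ be the covariance operator of $x$ on $L^2(\pi)$, and let $P$ project orthogonally to the constants.

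Suppose $P\Sigma P$ has a unit eigenvector $\varphi$ with eigenvalue greater than $\eta_1$. The entries of $P\Sigma\varphi$ are at most $1/2$ in absolute value, so $|\eta_1\varphi_u|\le1/2$. Hence $\pi^\pm_u=\pi_u(1\pm\eta_1\varphi_u)$ are probability distributions, and
$$\tfrac12\big(\mathrm{Var}\,Z_{\pi^+}+\mathrm{Var}\,Z_{\pi^-}\big)=\mathrm{Var}\,Z_\pi+\eta_1^2\,\mathrm{Var}\langle\varphi,x\rangle\ge\mathrm{Var}\,Z_\pi+\eta_1^3 .$$
Replace $\pi$ by the one with the larger variance and repeat. The process stops within $\eta_1^{-3}$ steps. At the end $\|P\Sigma P\|\le\eta_1$, and $\pi_u\le\Lambda/|W|$ with $\Lambda=2^{\eta_1^{-3}}$.

Let $\Theta$ be $Z_\pi$ rounded to the nearest multiple of $1/q$. It takes at most $q+1$ values, so $I(\Theta:x)\le h$. Splitting a unit vector $\varphi$ into its constant part and $P\varphi$ gives
$$\mathbb E\,\mathrm{Var}(\langle\varphi,x\rangle\mid\Theta)\le\frac2{4q^2}+2\eta_1=\frac1{q^2}.$$
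For each value $\vartheta$, the matrix $\Pr(\Theta=\vartheta)\,\mathrm{Cov}(x\mid\Theta=\vartheta)$ is dominated by $\mathbb E\,\mathrm{Cov}(x\mid\Theta)$ in the semidefinite order. Thus
$$\mathbb E\|\mathrm{Cov}(x\mid\Theta)\|_\pi\le\frac{q+1}{q^2}\le\chi_0 .$$

Proposition C.2 now applies. By the density bound, a uniformly drawn pair $(A,v)$ passes the test with probability at least $\frac12\Lambda^{-(k+1)}$. Each round deletes at least this fraction of $W$ in expectation.

After $t=\lceil2\Lambda^{k+1}\rceil\ell$ rounds, $W$ is empty with probability at least $1-\gamma/2$. Then $|F|\le kt=e^{\mathrm{poly}(T/\varepsilon)}\ell$. ∎

## E Proof of Theorem 2.2

**Construction.** Put $b=T-1$, $\sigma=1/(4b\sqrt M)$ and $\alpha=\sigma/50$. There are $b$ core features $u\in\{0,1\}^b$ and $M$ candidates $z_1,\dots,z_M$. Writing $|u|=\sum_iu_i$, set
$$p(u)\propto\exp\Big(\frac1b\binom{|u|}2\Big),\qquad m(u)=\frac14+\frac{\sigma|u|}2\in\Big[\frac14,\frac38\Big].$$
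In the unperturbed model, $y,z_1,\dots,z_M$ are independent Bernoulli variables with mean $m(u)$, given $u$.

A member of the family is specified by an index $v$ and a function $f:\{0,1\}^b\to\{\pm1\}$. In the conditional law of $(y,z_v)$ given $u$, move mass $\alpha f(u)$ from $(0,1)$ to $(1,0)$. Properties 1 and 2 follow directly, with the core and $z_v$ as the $T$ informative features.

**The model is attractive.** Before the perturbation, the mixed second differences of $\log p$ satisfy the following bounds.

- Between a core feature and any of $y,z_1,\dots,z_M$, they are at least $2\sigma$, because the logit has derivative at least 4.
- Between two core features, they are at least $1/b-4(M+1)\sigma^2\ge1/(2b)$.

The two perturbed table entries were at least $3/16$, so their logarithms change by at most $6\alpha$. Each of the above differences changes by at most $24\alpha<\sigma/2$ and stays positive.

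The table of $(y,z_v)$ has determinant $\alpha^2>0$. All remaining mixed differences are zero. Hence $p$ is attractive.

**The special candidate is needed.** We have $\mathrm{Cov}(y,z_v\mid u)=\alpha^2$, so Pinsker's inequality gives $I(z_v:y\mid u)\ge8\alpha^4$. The other candidates are independent of $(y,z_v)$ given $u$. Any $F$ that omits $z_v$ therefore satisfies
$$I(x_F:y)\le I(u:y)\le\mathrm{OPT}_T-8\alpha^4.$$
For a small absolute constant $c$, we have $8\alpha^4>c/(T^4M^2)=\varepsilon$.

**It cannot be identified.** Choose $v$ and $f$ uniformly at random. We have $p(u)\le2^{-b}e^{b/2}\le e^{-b/6}$. With fewer than $\frac12e^{b/12}$ samples, two core vectors coincide with probability at most $1/8$.

When the core vectors are distinct, the signs $f(u)$ in different samples are independent, and each sample's likelihood is affine in its sign. Averaging over $f$ thus gives the unperturbed law, which does not depend on $v$.

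An output of at most $M/4$ features therefore contains $z_v$ with probability at most $1/4+1/8<2/3$. So the algorithm fails the requirement on some member of the family. ∎
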